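# NECESSARY OPTIMALITY CONDITIONS IN SEMI-INFINITE AND INFINITE PROGRAMMING WITH LINEAR CONSTRAINTS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the lower subdifferential optimality conditions of Cánovas, López, Mordukhovich, and Parra for programs with arbitrarily many linear inequality constraints. We give a direct proof of both of their versions, for the approximate subdifferential in Banach spaces and for the limiting subdifferential in Asplund spaces. The assumptions are the original ones: either the cost is locally Lipschitzian, or it is lower semicontinuous, the feasible set has an interior point, and a singular qualification condition holds. Both versions come from one inequality, obtained by differentiating a sublinear function at a single point. No subdifferential calculus, extremal principle, smooth renorming, or separable reduction of subdifferentials is needed.

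**Key words.** semi-infinite and infinite programming, necessary optimality conditions, linear inequality systems, limiting and approximate subdifferentials, Asplund spaces

**AMS subject classifications.** 90C34, 49J52, 49J53

## 1. Introduction

We consider the optimization problem

$$\text{minimize }\ \varphi(p,x)\ \text{ subject to }\ x\in\mathcal F(p),\tag{1.1}$$

where $P$ and $X$ are Banach spaces, $\varphi\colon P\times X\to\overline{\mathbb R}:=(-\infty,\infty]$, and

$$\mathcal F(p):=\{x\in X\mid \langle a_t^*,x\rangle\le b_t+\langle c_t^*,p\rangle,\ t\in T\}.\tag{1.2}$$

The data $a_t^*\in X^*$, $c_t^*\in P^*$, and $b_t\in\mathbb R$ are indexed by an arbitrary set $T$.

Cánovas, López, Mordukhovich, and Parra [5, Theorems 3.1 and 3.2] obtained necessary conditions for local minimizers of (1.1). They assume that $\varphi$ is locally Lipschitzian, or that it is lower semicontinuous (l.s.c.) and that an interiority and a qualification condition hold. The conclusion ties a subgradient of $\varphi$ to the weak\* closed cone generated by the data. Our goal is a simpler proof of this result, in both its Banach and its Asplund form.

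The proof in [5] combines the coderivative computation of [4] with two sum rules, and these rules carry the difficulty. The first [15, Theorem 7.4] belongs to Ioffe's metric theory of approximate subdifferentials. The second [17, Theorem 3.36] rests on sequential normal compactness and on the extremal principle or, equivalently, Fabian's fuzzy sum rule [12]. The usual proofs of the latter work in a smooth renorming of a separable subspace and then return to the whole space by separable reduction. Cúth and Fabian [8] simplified that reduction by means of a structure theorem for Asplund spaces. The extensions of [5] to nonlinear constraints in [6, 18] also combine a normal cone computation with general calculus.

We replace both theories by Lemma 2.1. The largest difference quotients of a Lipschitzian function, taken direction by direction, form a sublinear function. A Fréchet derivative of this sublinear function nearly supports the original function on some small ball. Applied to an infimal convolution, this gives one inequality from which three substitutions extract the approximate multiplier. The Asplund theorem follows by passing to the limit along a sequence. The Banach theorem follows by passing to the limit along finite-dimensional subspaces.

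Several ingredients have known origins. The use of almost maximal difference quotients comes from the differentiability theory of Lipschitzian functions, notably the work of Preiss; see [13, 16]. Affine approximation on a single ball is studied in [1]. Differentiating the value of a perturbed problem goes back to Ekeland and Lebourg [10], and the link between subdifferentiability and fuzzy sum rules to Ioffe and Fabian; see [11]. Exact penalization is taken from Clarke [7], and reduction to finite-dimensional subspaces from Ioffe [15]. Our treatment of the epigraph is close to the nonconvex separation property of Borwein and Jofré [2]. The contribution here is the short route from these ideas to the full result.

The paper is organized as follows. Section 2 gives the definitions and the basic inequality. Section 3 states and proves the optimality conditions. Section 4 is a supplement: it derives from the same inequality the known equivalence of the two customary definitions of the limiting subdifferential, so that this fact need not be imported either.

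All spaces are real, and $B(z,\delta)$ is a closed ball. We write $\operatorname{cone}$ for the convex conic hull, including the origin, and $\operatorname{cl}^*$ for the weak\* closure. The set $\mathbb R_+^{(T)}$ consists of the nonnegative families $(\lambda_t)_{t\in T}$ with finite support.

## 2. Tools of generalized differentiation

Let $Z$ be a Banach space and let $f\colon Z\to\overline{\mathbb R}$ be finite at $z$. For $\varepsilon\ge0$ put

$$\widehat\partial_\varepsilon f(z):=\Big\{z^*\in Z^*\ \Big|\ \liminf_{h\to0}\frac{f(z+h)-f(z)-\langle z^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

Consider sequences with

$$\varepsilon_k\downarrow0,\qquad z_k\to\bar z,\qquad f(z_k)\to f(\bar z),\qquad z_k^*\in\widehat\partial_{\varepsilon_k}f(z_k).\tag{2.1}$$

The *limiting subdifferential* $\partial f(\bar z)$ consists of the weak\* limits of such sequences $z_k^*$. The *singular subdifferential* $\partial^\infty f(\bar z)$ consists of the weak\* limits of $\lambda_kz_k^*$ with $\lambda_k\downarrow0$.

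We need Ioffe's *$A$-subdifferential* only for a Lipschitzian function $d$. In that case $w^*\in\partial_Ad(\bar w)$ means that, for each finite-dimensional subspace $L$ and each $\varepsilon>0$, some net $(w_\nu,w_\nu^*)$ converges to $(\bar w,w^*)$ in the norm $\times$ weak\* topology and satisfies

$$\langle w_\nu^*,v\rangle\le\liminf_{\tau\downarrow0}\frac{d(w_\nu+\tau v)-d(w_\nu)}{\tau}+\varepsilon\|v\|\quad\text{for all }v\in L.\tag{2.2}$$

Thus $w_\nu^*$ is a Dini $\varepsilon$-subgradient of the restriction of $d$ to $w_\nu+L$. (The notation of [5] leaves this translation of $L$ implicit. Without it, $L=\{0\}$ would make $\partial_Ad(\bar w)$ empty for all $\bar w\ne0$.) With $d:=\operatorname{dist}(\cdot\,;\operatorname{epi}f)$ and $N:=\bigcup_{\lambda>0}\lambda\,\partial_Ad(\bar z,f(\bar z))$, the *$G$-subdifferential* and its singular counterpart are

$$\partial_Gf(\bar z):=\{z^*\mid(z^*,-1)\in N\},\qquad \partial_G^\infty f(\bar z):=\{z^*\mid(z^*,0)\in N\}.$$

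A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. It is classical that this holds exactly when all its separable subspaces have separable duals [19, Theorem 2.34]. Finite-dimensional spaces and products of two Asplund spaces are Asplund.

Besides the Hahn–Banach and Banach–Alaoglu theorems, we use three standard facts.

**(E)** *Ekeland's principle* [9]. Let $f$ be l.s.c. on a closed set $S\subset Z$, let $z\in S$ satisfy $f(z)\le\inf_Sf+a<\infty$, and let $\kappa>0$. Then some $z'\in S$ with $f(z')\le f(z)$ and $\|z'-z\|\le a/\kappa$ minimizes $f+\kappa\|\cdot-z'\|$ on $S$.

**(P)** *Exact penalization* [7]. Let $0\in S$, let $f$ be $\ell$-Lipschitzian near $0$, and let $f\ge0$ on $S$ near $0$. Then $f+\ell\operatorname{dist}(\cdot\,;S)\ge0$ near $0$. Indeed, only points $s\in S$ with $\|s\|\le2\|z\|$ matter for $\operatorname{dist}(z;S)$, and for small $z$ they satisfy $f(z)+\ell\|z-s\|\ge f(s)\ge0$.

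**(S)** *A bounded sequence $(z_k^*)$ in the dual of an Asplund space has a weak\* convergent subsequence.* To recall the known argument, let $e$ be a point of differentiability of the continuous sublinear function $\rho:=\limsup_k\langle z_k^*,\cdot\rangle$. Take a subsequence with $\langle z_k^*,e\rangle\to\rho(e)$. Each of its weak\* cluster points minorizes $\rho$ and agrees with $\rho$ at $e$, so it equals $\nabla\rho(e)$. By compactness the subsequence converges.

The next lemma is the basis of the proof.

**Lemma 2.1** (basic inequality). *Let $Z$ be Asplund, let $f\colon Z\to\overline{\mathbb R}$ be finite somewhere, let $g\colon Z\to\mathbb R$ be $\ell$-Lipschitzian, and let $f+g$ be bounded below. Given $\varepsilon,\eta>0$, there are $z\in\operatorname{dom}f$, $u\in Z$, $\delta>0$, and $z^*\in Z^*$ such that $\|u\|+\delta<\eta$, $\|z^*\|\le\ell$, and*

$$f(y)+g(y-u-h)\ \ge\ f(z)+g(z-u)+\langle z^*,h\rangle-\varepsilon\delta\qquad(y\in Z,\ \|h\|\le\delta).\tag{2.3}$$

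*Proof.* The function $F(u):=\inf_y\,[f(y)+g(y-u)]$ is finite and $\ell$-Lipschitzian. Let $U:=\{u\mid\|u\|<\eta\}$ and

$$\sigma(v):=\sup\Big\{\frac{F(u+\tau v)-F(u)}{\tau}\ \Big|\ \tau>0,\ \ u,\ u+\tau v\in U\Big\}.$$

This function is positively homogeneous, and $|\sigma(v)|\le\ell\|v\|$.

If a segment is cut into equal pieces, one piece has a difference quotient at least as large as that of the whole segment. Also, a closed segment in $U$ stays away from the boundary of $U$. Hence, for any fixed $s>0$, *the supremum is unchanged if we require in addition that $\|u\|+\tau s<\eta$.* For $v=v_1+v_2$ and $s>\|v_1\|$ we may therefore insert the point $u+\tau v_1\in U$, which gives $\sigma(v_1+v_2)\le\sigma(v_1)+\sigma(v_2)$.

So $\sigma$ is convex and $\ell$-Lipschitzian. It has a Fréchet derivative $z^*$ at some point $e$, and $\|z^*\|\le\ell$. Choose $s>0$ with

$$\sigma(e-h)\le\sigma(e)-\langle z^*,h\rangle+\varepsilon s/3\qquad(\|h\|\le s).$$

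Next choose $u$ and $\tau>0$ with $\|u\|+\tau s<\eta$, $u+\tau e\in U$, and

$$F(u+\tau e)-F(u)\ge\tau\sigma(e)-\varepsilon\tau s/3.$$

Put $\delta:=\tau s$. If $\|h\|\le\delta$, then $u+h\in U$, and so

$$F(u+\tau e)-F(u+h)\le\tau\sigma(e-h/\tau)\le\tau\sigma(e)-\langle z^*,h\rangle+\varepsilon\delta/3.$$

Subtraction gives $F(u+h)\ge F(u)+\langle z^*,h\rangle-2\varepsilon\delta/3$. The left side of (2.3) is at least $F(u+h)$. Thus any $z$ with $f(z)+g(z-u)\le F(u)+\varepsilon\delta/3$ has the required property. ∎

**Proposition 2.2** (approximate multipliers). *Let $Z$ be Asplund, let $f$ be finite at $\bar z$ and l.s.c. around it, and let $g\colon Z\to\mathbb R$ be convex and $\ell$-Lipschitzian. Suppose that $\bar z$ is a local minimizer of $f+g$. Then for each $\varepsilon>0$ there are $z'\in B(\bar z,\varepsilon)$ and $z^*\in\widehat\partial_\varepsilon f(z')$ with $|f(z')-f(\bar z)|\le\varepsilon$, $\|z^*\|\le\ell+\varepsilon$, and*

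$$\langle z^*,v\rangle+g(\bar z+v)-g(\bar z)\ge-\varepsilon(1+\|v\|)\quad\text{for all }v\in Z.\tag{2.4}$$

*Proof.* Assume that $\bar z=0$ and $f(0)=g(0)=0$. Setting $f=\infty$ outside a small closed ball, we make $f$ l.s.c. and $f+g\ge0$ on $Z$. For $\alpha\in(0,1)$ apply Lemma 2.1 to $f$ and $g_\alpha:=g+\alpha\|\cdot\|$, with $(\alpha,\alpha^2)$ in place of $(\varepsilon,\eta)$. Then $\|z^*\|\le\ell+\alpha$. We make three substitutions in (2.3). The constants in $O(\alpha)$ depend only on $\ell$.

First, $y=h=0$ gives

$$f(z)+g(z)+\alpha\|z\|\le2(\ell+1)\|u\|+\alpha\delta\le2(\ell+1)\alpha^2 .$$

Since $f+g\ge0$, both $\|z\|$ and $|f(z)|$ are $O(\alpha)$.

Second, $y=z$ and $h=-v$ show that the convex function

$$\theta(v):=\langle z^*,v\rangle+g_\alpha(z-u+v)-g_\alpha(z-u)$$

is at least $-\alpha\delta$ on $B(0,\delta)$. As $\theta(0)=0$, convexity gives $\theta(v)\ge-\alpha\|v\|$ outside this ball. Since $\|z-u\|=O(\alpha)$, we get $\langle z^*,v\rangle+g(v)\ge-O(\alpha)(1+\|v\|)$ for all $v$.

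Third, $y=z+h$ shows that $z$ minimizes $f-z^*$ on $B(z,\delta)$ up to the error $\alpha\delta$. By (E) with $\kappa=2\alpha$, there is $z'\in B(z,\delta/2)$ with $z^*\in\widehat\partial_{2\alpha}f(z')$ and

$$-g(z')\le f(z')\le f(z)+\langle z^*,z'-z\rangle.$$

Hence $\|z'\|$ and $|f(z')|$ are $O(\alpha)$. It remains to take $\alpha$ small. ∎

## 3. Lower subdifferential optimality conditions

Associate with (1.2) the cone

$$K:=\operatorname{cone}\{(-c_t^*,a_t^*,b_t)\mid t\in T\}\subset P^*\times X^*\times\mathbb R.$$

The system has the *Farkas–Minkowski property* if $K$ is weak\* closed. It satisfies the *strong Slater condition* (SSC) if $\sup_t[\langle a_t^*,\widehat x\rangle-\langle c_t^*,\widehat p\rangle-b_t]<0$ for some $(\widehat p,\widehat x)$. At a feasible point $(\bar p,\bar x)$, both the qualification and the optimality conditions refer to the inclusion

$$-\big(p^*,x^*,\langle p^*,\bar p\rangle+\langle x^*,\bar x\rangle\big)\in\operatorname{cl}^*K.\tag{3.1}$$

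The following two theorems are those of [5], with the same numbers.

**Theorem 3.1** (optimality conditions in Banach spaces). *Let $P$ and $X$ be Banach spaces, and let $(\bar p,\bar x)\in\operatorname{gph}\mathcal F$ be a local minimizer of (1.1), (1.2). Let $\varphi$ be finite at this point and l.s.c. around it. Assume one of the following:*

(a) *$\varphi$ is Lipschitzian around $(\bar p,\bar x)$;*

(b) *$\operatorname{gph}\mathcal F$ has an interior point, and no nonzero $(p^*,x^*)\in\partial_G^\infty\varphi(\bar p,\bar x)$ satisfies (3.1). An interior point exists, in particular, if the SSC holds and $\{(a_t^*,c_t^*)\mid t\in T\}$ is bounded.*

*Then some $(p^*,x^*)\in\partial_G\varphi(\bar p,\bar x)$ satisfies (3.1). Under the Farkas–Minkowski property, (3.1) is equivalent to the existence of $\lambda\in\mathbb R_+^{(T)}$ with*

$$(p^*,x^*)+\sum_{t\in T(\bar p,\bar x)}\lambda_t(-c_t^*,a_t^*)=0,\tag{3.2}$$

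*where $T(\bar p,\bar x):=\{t\in T\mid\langle a_t^*,\bar x\rangle-\langle c_t^*,\bar p\rangle=b_t\}$.*

**Theorem 3.2** (optimality conditions in Asplund spaces). *If $P$ and $X$ are Asplund, then Theorem 3.1 holds with $\partial^\infty\varphi$ in place of $\partial_G^\infty\varphi$ in (b) and with $\partial\varphi$ in place of $\partial_G\varphi$ in the conclusion.*

*Proofs of Theorems 3.1 and 3.2.* Write $Z:=P\times X$, $\bar z:=(\bar p,\bar x)$, and $u_t^*:=(-c_t^*,a_t^*)$. The set $C:=\operatorname{gph}\mathcal F-\bar z$ is closed and convex and contains $0$. Put

$$C^+:=\{z^*\in Z^*\mid\langle z^*,z\rangle\ge0\ \text{ for all }z\in C\}.$$

*Step 1: the constraints.* We check that $z^*=(p^*,x^*)$ satisfies (3.1) if and only if $z^*\in C^+$. This is a form of the Farkas lemma; cf. [14]. Each $(v^*,\beta)\in\operatorname{cl}^*K$ satisfies $\langle v^*,\cdot\rangle\le\beta$ on $\operatorname{gph}\mathcal F$, so (3.1) implies $z^*\in C^+$. If (3.1) fails, separation gives $(v,s)\in Z\times\mathbb R$ such that $\langle u_t^*,v\rangle+sb_t\le0$ for all $t$, while $w:=v+s\bar z$ satisfies $\langle z^*,w\rangle<0$. For $\tau>0$ with $1+\tau s>0$ and all $t\in T$,

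$$\langle u_t^*,\bar z+\tau w\rangle-b_t=(1+\tau s)\big(\langle u_t^*,\bar z\rangle-b_t\big)+\tau\big(\langle u_t^*,v\rangle+sb_t\big)\le0.$$

Thus $\tau w\in C$, and $z^*\notin C^+$.

If $K$ is weak\* closed, (3.1) says that $-z^*=\sum_t\lambda_tu_t^*$ and $\sum_t\lambda_t(b_t-\langle u_t^*,\bar z\rangle)=0$ for some $\lambda\in\mathbb R_+^{(T)}$. The terms of the last sum are nonnegative, so this is equivalent to (3.2). If the $u_t^*$ are bounded, the uniform slack at a strong Slater point makes a ball around it feasible. This proves the last sentence of (b).

Now translate so that $\bar z=0$ and $\varphi(0)=0$. Then $\varphi\ge0$ on $C$ near $0$, and *we have to find a subgradient of $\varphi$ at $0$ in $C^+$.* In case (b), $C^+$ contains no nonzero singular subgradient. In that case fix $e\in\operatorname{int}C$ and put $\gamma(z):=\mu(z-e)-1$, where $\mu$ is the Minkowski gauge of $C-e$. The function $\gamma$ is convex and Lipschitzian, with

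$$C=\{z\mid\gamma(z)\le0\},\qquad\gamma(e)=-1.\tag{3.3}$$

*Step 2: Asplund spaces.* It suffices to find a convex Lipschitzian function $g$ with

$$g=0\ \text{ on }C,\qquad\varphi+g\ge0\ \text{ near }0.\tag{3.4}$$

Indeed, Proposition 2.2 with $\varepsilon=1/k$ and (S) then give $z^*\in\partial\varphi(0)$ with $z^*+g\ge0$ on $Z$, whence $z^*\in C^+$.

In case (a), a multiple of $\operatorname{dist}(\cdot\,;C)$ satisfies (3.4) by (P). In case (b), we claim that $g=k\gamma^+$ does so for some $k\in\mathbb N$, where $\gamma^+:=\max\{\gamma,0\}$.

Otherwise there are $y_k\to0$ with $(\varphi+k\gamma^+)(y_k)<0$. Take a closed ball $B$ about $0$ such that $\varphi$ is l.s.c. and at least $-1$ on $B$, and nonnegative on $B\cap C$. For large $k$, (E) with $a=1$ and $\kappa=\sqrt k$ gives points $w_k\to0$ that minimize $\varphi+k\gamma^++\sqrt k\,\|\cdot-w_k\|$ on $B$ and satisfy $\varphi(w_k)<0$. It follows that $\varphi(w_k)\to0$, by lower semicontinuity, and that $\gamma(w_k)>0$. In particular, $w_k$ is a local minimizer of

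$$\varphi+k\gamma+\sqrt k\,\|\cdot-w_k\|.$$

Apply Proposition 2.2 at $w_k$ with $\varepsilon=1/k$. We obtain $z_k\to0$ and $z_k^*\in\widehat\partial_{1/k}\varphi(z_k)$ with $\varphi(z_k)\to0$ and $z_k^*/k$ bounded. Dividing (2.4) by $k$ and using $\gamma(w_k)>0$ gives

$$\langle z_k^*/k,v\rangle+\gamma(w_k+v)\ge-\frac{\|v\|}{\sqrt k}-\frac{1+\|v\|}{k^2}\quad\text{for all }v\in Z.$$

By (S), a subsequence of $z_k^*/k$ converges weak\* to some $z^*\in\partial^\infty\varphi(0)$ with $z^*+\gamma\ge0$. By (3.3), $z^*\in C^+$ and $\langle z^*,e\rangle\ge1$. This contradicts (b) and proves Theorem 3.2.

*Step 3: Banach spaces.* On $W:=Z\times\mathbb R$ put $d:=\operatorname{dist}(\cdot\,;\operatorname{epi}\varphi)$ and

$$G(z,r):=\begin{cases}r+\ell\operatorname{dist}(z;C)&\text{in case (a)},\\ \max\{r,\gamma(z)\}&\text{in case (b)},\end{cases}$$

where $\ell$ is a local Lipschitz constant of $\varphi$. The function $G$ is convex, vanishes on $C\times\{0\}$, and is $m$-Lipschitzian for some $m>0$. It is nonnegative on $\operatorname{epi}\varphi$ near the origin, by (P) in case (a) and by (3.3) in case (b). By (P), the origin is a local minimizer of $d+G/m$.

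For each pair $\nu=(L,\varepsilon)$, with $L\subset W$ a finite-dimensional subspace and $0<\varepsilon<1$, apply Proposition 2.2 to the restrictions of $d$ and $G/m$ to $L$. Extend the resulting functional to $W$ with the same norm. This gives $w_\nu\in L$ and $w_\nu^*\in W^*$ with $\|w_\nu\|\le\varepsilon$, $\|w_\nu^*\|\le2$, inequality (2.2), and

$$\langle w_\nu^*,v\rangle+G(v)/m\ge-\varepsilon(1+\|v\|)\quad\text{for all }v\in L.$$

Direct the pairs by increasing $L$ and decreasing $\varepsilon$, and let $w^*$ be the weak\* limit of a subnet of $(w_\nu^*)$. For any fixed $(L,\varepsilon)$, both (2.2) and the last inequality hold for all later $\nu$. Hence $w^*\in\partial_Ad(0)$ and, writing $mw^*=(z^*,-\alpha)$,

$$\langle z^*,z\rangle-\alpha r+G(z,r)\ge0\quad\text{for all }(z,r)\in W.$$

Taking $z\in C$ and $r=0$ gives $z^*\in C^+$. In case (a), the points $(0,\pm1)$ give $\alpha=1$. In case (b), the point $(0,-1)$ gives $\alpha\ge0$, and $(e,-1)$ gives $\langle z^*,e\rangle+\alpha\ge1$. If $\alpha=0$, then $z^*$ is a nonzero element of $\partial_G^\infty\varphi(0)\cap C^+$, which (b) excludes. So in both cases $\alpha>0$ and $z^*/\alpha\in\partial_G\varphi(0)\cap C^+$. This proves Theorem 3.1. ∎

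*Remark 3.3* (the interior point in Theorem 3.2). Case (b) of Theorem 3.2 retains the interior point assumption, as the proof in [5] does explicitly. It cannot be dropped. Take $P=\{0\}$, $X=\ell_2$, the constraints $\pm x_n\le4^{-n}$, and $v:=(2^{-n})_n$. Let $\varphi(\tau v):=\tau$, and let $\varphi:=\infty$ off the line $\mathbb Rv$. The origin is the only feasible point on this line, so it is a minimizer. Since $C^+=\{0\}$, the qualification condition holds. But every $x^*\in\partial\varphi(0)$ has $\langle x^*,v\rangle=1$, so none lies in $C^+$.

*Remark 3.4* (upper subdifferential conditions). Step 1 also gives [5, Theorem 4.1]. Let $\varphi$ be finite at a local minimizer $\bar z$, and let $z^*$ be a Fréchet upper subgradient there. For $z\in C$ and $\tau\downarrow0$,

$$0\le\varphi(\bar z+\tau z)-\varphi(\bar z)\le\tau\langle z^*,z\rangle+o(\tau).$$

Hence $z^*\in C^+$, which is (3.1).

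*Remark 3.5* (comparison with earlier proofs). The argument printed in [5] is brief because it quotes the two sum rules and the coderivative formula. The proof above replaces that argument together with the proofs of those results. There are three savings.

(i) The Asplund property is applied to the convex function $\sigma$ in the given space. This removes the smooth renorming and the separable reduction of subdifferentials.

(ii) Proposition 2.2 serves both subdifferentials, so two separate calculi are not needed.

(iii) Limiting multipliers are shown to be nonzero by evaluation at the interior point $e$. This takes the place of normal compactness conditions.

## 4. Representations via Fréchet subgradients

Section 3 uses the definitions [5, (2.2) and (2.6)] of $\partial$ and $\partial^\infty$. For l.s.c. functions on Asplund spaces one may take $\varepsilon_k=0$ in (2.1), and [5] refers to this form, its formula (2.3), in Theorem 3.2. The equivalence is known [17], but it is normally deduced from the fuzzy sum rule. We obtain it by iterating Lemma 2.1. Iterations with summable perturbations are familiar from [3, 16].

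**Proposition 4.1** (from $\varepsilon$-subgradients to Fréchet subgradients). *Let $Z$ be Asplund, let $f$ be finite at $z_0$ and l.s.c. around it, and let $z_0^*\in\widehat\partial_{\varepsilon/2}f(z_0)$ with $\varepsilon>0$. Then there are $z\in B(z_0,\varepsilon)$ and $z^*\in\widehat\partial_0f(z)$ with $|f(z)-f(z_0)|\le\varepsilon$ and $\|z^*-z_0^*\|\le8\varepsilon$.*

*Proof.* Put $\varepsilon_n:=2^{-n}\varepsilon$. We construct balls $B_n=B(z_n,\delta_n)$, with $f(z_n)$ finite, and functionals $z_n^*$ such that

$$f-z_n^*\ge(f-z_n^*)(z_n)-\varepsilon_n\delta_n\quad\text{on }B_n.\tag{4.1}$$

For every sufficiently small $\delta_0$, this holds with $n=0$ and $f$ is l.s.c. on $B_0$.

Given (4.1), let $f_n$ equal $f-z_n^*$ on $B_n$ and $\infty$ elsewhere. Apply Lemma 2.1 to $f_n$ and $4\varepsilon_n\|\cdot-z_n\|$, with $(\varepsilon_{n+1},\delta_n/8)$ in place of $(\varepsilon,\eta)$. Denote its output by $z_{n+1}$, $u$, $\delta_{n+1}$, and $z_{n+1}^*-z_n^*$. For $h=0$, (2.3) reads

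$$f_n(y)+4\varepsilon_n\|y-u-z_n\|\ge f_n(z_{n+1})+4\varepsilon_n\|z_{n+1}-u-z_n\|-\varepsilon_{n+1}\delta_{n+1}.\tag{4.2}$$

Taking $y=z_n$ and using (4.1), we get

$$\|z_{n+1}-z_n\|+\delta_{n+1}\le\delta_n/4+2(\|u\|+\delta_{n+1})\le\delta_n/2.$$

Thus $B_{n+1}\subset B(z_n,\delta_n/2)$, and the substitution $y=z_{n+1}+h$ in (2.3) gives (4.1) for $n+1$.

Since $\delta_{n+1}<\delta_n/8$ and $\|z_{n+1}^*-z_n^*\|\le4\varepsilon_n$, the two sequences have norm limits $z$ and $z^*$, with $\|z-z_n\|\le\delta_n/2$ and $\|z^*-z_n^*\|\le8\varepsilon_n$. Put $\psi:=f-z^*$. By (4.2) and the triangle inequality,

$$\psi(y)\ge\psi(z_{n+1})-12\varepsilon_n\|y-z_{n+1}\|-\varepsilon_n\delta_{n+1}\qquad(y\in B_n).\tag{4.3}$$

For $y=z_n$ this gives $\psi(z_{n+1})\le\psi(z_n)+7\varepsilon_n\delta_n$. Summation and lower semicontinuity yield

$$\psi(z)\le\psi(z_n)+14\varepsilon_n\delta_n\quad\text{for all }n.\tag{4.4}$$

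If $\delta_{n+1}/2<\|y-z\|\le\delta_n/2$, then $y\in B_n$ and $\|y-z_{n+1}\|\le2\|y-z\|$. So (4.3), together with (4.4) for $n+1$, gives

$$\psi(y)-\psi(z)\ge-24\varepsilon_n\|y-z\|-8\varepsilon_n\delta_{n+1}\ge-40\varepsilon_n\|y-z\|.$$

These annuli cover a punctured neighborhood of $z$, and $n\to\infty$ as $y\to z$. Hence $z^*\in\widehat\partial_0f(z)$.

Finally, $\|z-z_0\|\le\delta_0/2$, and (4.4) gives $f(z)\le f(z_0)+(\|z_0^*\|+22\varepsilon)\delta_0$. Together with the lower semicontinuity of $f$ at $z_0$, this gives the remaining estimates when $\delta_0$ is small enough. ∎

Let now $Z$ be Asplund and let $f$ be l.s.c. around $\bar z$. For large $k$, apply Proposition 4.1 to the pair $(z_k,z_k^*)$ in (2.1) with $\varepsilon=2\varepsilon_k+1/k$. The new pairs satisfy (2.1) with $\varepsilon_k=0$, and the new functionals differ from the old ones by a sequence tending to zero in norm. The sets $\partial f(\bar z)$ and $\partial^\infty f(\bar z)$ are therefore the same under both definitions, and Theorem 3.2 holds under either one.
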